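\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lift}{lift}

\title{Optimal Dimensionality Reduction for KDE Mode Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
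A kernel density estimate (KDE) on $n$ high-dimensional points can be approximately maximized by projecting the points at random, maximizing the projected KDE, and mapping the solution back. For Gaussian, logistic, sigmoid and generalized Gaussian kernels, the best known analyses \citep{Lee21,Luo23} use $O(\log^2(n/\epsilon)\log(n/\delta)/\epsilon^2)$ dimensions to reach relative error $\epsilon$ with probability $1-\delta$. We show that $O(\log(n)\log(n/\delta)/\epsilon^2)$ dimensions suffice, with the same linear time recovery step. The bound holds for every log-convex kernel, with a constant that does not depend on the kernel. For the kernels above we also prove a matching lower bound, in all of $n$, $\epsilon$ and $\delta$, against every oblivious linear sketch.
\end{abstract}

\section{Introduction}

We study how far the dimension of a data set can be reduced without losing the highest peak of its density. Given points $M=(m_1,\dots,m_n)$ in $\R^d$ and a non-increasing kernel $\kappa$ with $\kappa(0)=1$, the \emph{kernel density estimate} and its \emph{mode value} are
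\[
\K_M(x)=\frac1n\sum_{i=1}^n\kappa(\|x-m_i\|^2),\qquad \K^*=\max_{x\in\R^d}\K_M(x).
\]
We omit the factor that makes $\K_M$ integrate to one, so $1/n\le\K^*\le1$. An \emph{$\epsilon$-approximate mode} is a point $x$ with $\K_M(x)\ge(1-\epsilon)\K^*$. A matrix $\Pi\in\R^{w\times d}$ turns $M$ into the sketch $\Pi M=(\Pi m_1,\dots,\Pi m_n)$, which defines a KDE $\K_{\Pi M}$ on $\R^w$ with the same kernel. The number of rows $w$ determines the space taken by the sketch and the cost of searching it. We ask for the smallest $w$ at which an approximate mode of $\K_{\Pi M}$ still yields one of $\K_M$.

\subsection{Prior Work}

\citet{Lee21} introduced this approach for the Gaussian kernel. Given a lower bound $\rho\le\K^*$, they show that a Johnson--Lindenstrauss (JL) matrix with $O(\log^2(1/(\epsilon\rho))\log(n/\delta)/\epsilon^2)$ rows preserves the mode value, and that one mean-shift step recovers a high-dimensional solution. The closest work to ours is that of \citet{Luo23}. Their main theorem extends the guarantee to logistic, sigmoid, Cauchy and convex generalized Gaussian kernels, using
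\begin{equation}\label{eq:old}
w=O\left(\frac{\log^2(n/\epsilon)\log(n/\delta)}{\epsilon^2}\right)
\end{equation}
rows. For the Cauchy kernel they obtain the smaller bound $O(\log(n/\delta)/\epsilon^2)$. We know of no later improvement to these bounds, and of no matching lower bounds.

Both papers preserve every pairwise distance to relative error about $\epsilon/\log(n/\epsilon)$ in the worst case, and then apply Kirszbraun's extension theorem. This accuracy is the source of the $\log^3 n$ in \eqref{eq:old}. For clustering, it is known that the objective can survive a projection that distorts some distances \citep{MMR19,CW22}. In those results the weight of each data point is fixed in advance. In mode finding the kernel assigns weights that depend on the solution, and therefore on $\Pi$.

\subsection{Our Results}

We determine the optimal number of rows. Our upper bound applies to all \emph{log-convex} kernels (Definition~\ref{def:kernel}). These include every kernel in the main theorem of \citet{Luo23}, and every scale mixture of Gaussians. The sketch can be a matrix of independent Gaussians or random signs (Definition~\ref{def:sketch}).

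\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. Let $\kappa$ be a log-convex kernel, let $M$ consist of $n\ge2$ points in $\R^d$, let $\epsilon,\delta\in(0,1)$ and let $0<\rho\le\K^*$. Let $\Pi$ be a sub-Gaussian sketch with
\[
w\ge C\,\frac{\log(2/\rho)\log(n/\delta)}{\epsilon^2}
\]
rows. In particular, $w=O(\log(n)\log(n/\delta)/\epsilon^2)$ is enough for every $M$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item $(1-\epsilon)\K^*\le\max_y\K_{\Pi M}(y)\le(1+\epsilon)\K^*$.
\item For every $\beta\in[0,1]$ and every $\tilde x\in\R^w$ with $\K_{\Pi M}(\tilde x)\ge(1-\beta)\max_y\K_{\Pi M}(y)$, Algorithm~\ref{alg:lift} returns a point $x'\in\R^d$ with
\[
\K_M(x')\ge(1-\epsilon-\beta)\K^*.
\]
\end{enumerate}
The algorithm takes $O(nd)$ time when $w\le d$.
\end{theorem}

Thus the factor $\log^2(n/\epsilon)$ in \eqref{eq:old} becomes $\log n$, and the factor $\log^2(1/(\epsilon\rho))$ of \citet{Lee21} becomes $\log(2/\rho)$. Our second result shows that the worst-case bound cannot be improved by choosing another distribution for $\Pi$, or by solving another problem on the sketch.

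\begin{theorem}\label{thm:lower}
For every log-convex kernel $\kappa$ there are constants $c,C>0$ with the following property. Let $n\ge C$, $0<\epsilon\le c$, $0<\delta\le1/8$ and $d\ge C\log^2(n)\log(n/\delta)/\epsilon^2$. Draw $\Pi$ from any distribution on $w\times d$ matrices that does not depend on $M$. Consider two tasks for a procedure that sees only $\Pi$ and $\Pi M$:
\begin{enumerate}
\item[(a)] output a number between $(1-\epsilon)\K^*$ and $(1+\epsilon)\K^*$;
\item[(b)] output convex weights $\theta_1,\dots,\theta_n$ such that $\sum_i\theta_im_i$ is an $\epsilon$-approximate mode.
\end{enumerate}
If one of these tasks can be solved with probability $1-\delta$ for every $M$ of size $n$, then $w\ge c\log(n/\delta)/\epsilon^2$. If moreover $\kappa$ is a Gaussian, logistic, sigmoid or generalized Gaussian kernel, then
\[
w\ge c\,\frac{\log(n)\log(n/\delta)}{\epsilon^2}.
\]
\end{theorem}

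Algorithm~\ref{alg:lift} outputs a convex combination whose weights are computed from the sketch, so (b) covers it. The first lower bound shows that the Cauchy bound of \citet{Luo23} was already optimal. The right dimension is therefore now known, up to constants, for each kernel in their main theorem. One difference in scope is that Theorem~\ref{thm:main} uses independent sub-Gaussian entries, whereas the earlier analyses accept any matrix with the JL property.

The gain comes from the shape of the data around a mode. For the Gaussian kernel, $\log\K_M$ at a mode equals an entropy term minus $\tr\Sigma$, where $\Sigma$ is the covariance of the points under the kernel weights. This trace can be of order $\log n$. However, it must be spread over many directions, since otherwise we could raise the density by moving along one of them. A projection changes such a trace by about $\sqrt{\log(n)/w}$, while it changes a single squared length of the same size by about $\log(n)/\sqrt w$.

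The difficulty is that $\Sigma$ is selected after $\Pi$ is drawn. We handle this by revealing random points drawn according to the kernel weights. Near-optimality implies that these points carry little information about $\Pi$, and also that a few of them nearly determine $\Sigma$. We combine these two facts using the mutual information method of \citet{RZ16} and \citet{XR17}, chained across scales as in \citet{AAV18} and \citet{ZTL22}.

\paragraph{Paper Structure.} After the preliminaries in Section~\ref{sec:prelims}, Section~\ref{sec:value} states our main concentration result and applies it to the mode value. Section~\ref{sec:recovery} analyzes recovery and completes Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The remaining proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.} Logarithms are natural. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ip AB=\tr(A^TB)$. In the upper bound we use the parameters
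\[
L=4+\log(1/\K^*),\qquad \lambda=4+\log(n/\delta),\qquad \eta=\sqrt{L\lambda/w}.
\]
Note that $4\le L\le\lambda$.

\begin{definition}[Log-convex kernel]\label{def:kernel}
A kernel $\kappa=e^{-f}$ is \emph{log-convex} if $f:[0,\infty)\to[0,\infty)$ is continuous, concave and differentiable on $(0,\infty)$, with $f(0)=0$ and $f(t)\to\infty$ as $t\to\infty$.
\end{definition}

For such a kernel $f'$ is positive, continuous and non-increasing on $(0,\infty)$, and $tf'(t)\le f(t)$. The standard examples are
\begin{align*}
&\text{Gaussian: } f(t)=t, &&\text{Generalized Gaussian: } f(t)=t^\alpha,\ 0<\alpha\le1,\\
&\text{Sigmoid: } f(t)=\log\cosh\sqrt t, &&\text{Logistic: } f(t)=2\log\cosh(\sqrt t/2),\\
&\text{Cauchy: } f(t)=\log(1+t).
\end{align*}
The sigmoid and logistic cases are concave because $\tanh(r)/r$ decreases for $r>0$. Throughout, ``generalized Gaussian'' means $\alpha\le1$.

\paragraph{Random Projections.} We normalize the sketch so that it preserves squared lengths in expectation. Unlike the earlier papers, we do not scale it up to make it non-contracting.

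\begin{definition}[Sub-Gaussian sketch]\label{def:sketch}
A random $\Pi\in\R^{w\times d}$ is a \emph{sub-Gaussian sketch} if the entries of $\sqrt w\,\Pi$ are independent, with mean $0$, variance $1$, and sub-Gaussian norm at most a fixed constant. We write $W=\Pi^T\Pi-\Id$.
\end{definition}

All constants in the upper bound depend only on this fixed constant. Let $\phi(u)=\sqrt{u/w}+u/w$. This function is increasing and concave, and $\phi(au)\le a\phi(u)$ for $a\ge1$.

\begin{fact}[Hanson--Wright inequality; \citealp{RV13}, Theorem 1.1]\label{fact:hw}
There is a constant $c>0$ such that, for every fixed nonzero $A\in\R^{d\times d}$ and $a\ge0$,
\[
\Pr[|\ip WA|>a]\le2\exp\big(-cw\min(a^2/\|A\|_F^2,\ a/\|A\|)\big).
\]
Hence there is a constant $C_{\rm H}$ such that $\Pr[|\ip WA|>C_{\rm H}\phi(u)\|A\|_F]\le e^{-u}$ for all $u\ge1$.
\end{fact}

This is the cited theorem applied to the vector of entries of $\sqrt w\,\Pi$ and the block diagonal matrix with $w$ copies of $A/w$.

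\paragraph{Information Inequalities.} We write $\Ent$, $\KL$ and $\MI$ for entropy, relative entropy and mutual information. Besides the chain rule, we use the following standard facts; see \citet{PW25}.

\begin{fact}\label{fact:info}
\begin{enumerate}
\item[(a)] (Donsker--Varadhan) $\E_PF\le\KL(P\|Q)+\log\E_Qe^F$ for any distributions $P,Q$ and any function $F$ that is bounded below.
\item[(b)] If the distribution $Q_Y$ depends only on $Y$, then $\MI(A;B\mid Y)\le\E\,\KL(\mathrm{law}(B\mid A,Y)\,\|\,Q_Y)$, with equality for $Q_Y=\mathrm{law}(B\mid Y)$.
\item[(c)] If $A_0,\dots,A_r$ are independent given $(B,Y)$, then $\MI(A_0,\dots,A_r;B\mid Y)\le\sum_l\MI(A_l;B\mid Y)$.
\item[(d)] A non-negative integer random variable $N$ has $\Ent(N)\le1+\log(1+\E N)$.
\end{enumerate}
\end{fact}

\section{Dimensionality Reduction for the Mode Value}\label{sec:value}

A candidate mode, in either space, matters only through its squared distances to the $n$ points. We work directly with such lists of distances.

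\begin{definition}[Profile]\label{def:profile}
A \emph{profile} is a vector $t\in(0,\infty)^n$ with $\|m_i-m_j\|^2\le8\max(t_i,t_j)$ for all $i,j$. Its value, weights and slopes are
\[
Z=\frac1n\sum_i\kappa(t_i),\qquad p_i=\frac{\kappa(t_i)}{nZ},\qquad s_i=f'(t_i),\qquad \bar s=\sum_ip_is_i .
\]
Its center $x$, residuals $v_i$ and covariance $\Sigma$ are
\[
x=\frac1{\bar s}\sum_ip_is_im_i,\qquad v_i=\sqrt{s_i}\,(m_i-x),\qquad \Sigma=\sum_ip_iv_iv_i^T .
\]
We measure its distance from optimality by
\[
b=\log(\K^*/Z),\qquad g=b+\tr\Sigma-\sum_ip_is_it_i,\qquad \Gamma=\max(1,b,g).
\]
\end{definition}

These quantities are continuous functions of $t$, and none of them involves $\Pi$. We write $\Sigma(t)$, $\Gamma(t)$ and so on when the profile needs to be named. For $z\in\R^d$, let $\pi_z$ be the distribution on $\{1,\dots,n\}$ proportional to $\kappa(\|z-m_i\|^2)$.

The next lemma reduces the problem to bounding $\ip W\Sigma$. Its proof is the tangent line argument familiar from the analysis of mean-shift \citep{CM02,CP07}.

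\begin{lemma}\label{lem:tangent}
Every profile satisfies the following.
\begin{enumerate}
\item[(a)] $\KL(p\|\pi_z)+\log(\K^*/\K_M(z))\le g+\bar s\|z-x\|^2$ for all $z\in\R^d$. In particular, $g\ge0$ and $\K_M(x)\ge e^{-g}\K^*$.
\item[(b)] $\log(\K^*/\K_{\Pi M}(\Pi x))\le g+\ip W\Sigma$.
\item[(c)] If $t_i=\|y-\Pi m_i\|^2$ for some $y\in\R^w$ and all $i$, then $g\le b-\ip W\Sigma$.
\end{enumerate}
\end{lemma}

Our main technical result bounds $\ip W\Sigma$ for all profiles at once.

\begin{theorem}\label{thm:uniform}
There are constants $C_0,C_1\ge1$ such that, if $w\ge C_0L\lambda$, then with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $\|m_i-m_j\|^2\le2\|\Pi m_i-\Pi m_j\|^2$ for all $i,j$;
\item[(ii)] $|\ip W{\Sigma(t)}|\le C_1\eta\,\Gamma(t)$ for every profile $t$.
\end{enumerate}
\end{theorem}

Both statements are proved in Appendix~\ref{app}. They give the first part of Theorem~\ref{thm:main}.

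\begin{corollary}\label{cor:value}
Suppose that (i) and (ii) hold and that $C_1\eta\le\epsilon/8$. For every $y\in\R^w\setminus\Pi M$, the numbers $t_i=\|y-\Pi m_i\|^2$ form a profile with
\begin{equation}\label{eq:gap}
g\le b+\frac\epsilon4\max(1,b)\qquad\text{and}\qquad b\ge-\frac\epsilon4 .
\end{equation}
Moreover, $(1-\epsilon/2)\K^*\le\max_y\K_{\Pi M}(y)\le(1+\epsilon/2)\K^*$.
\end{corollary}

\begin{proof}
By (i) and the triangle inequality, $t$ is a profile. Lemma~\ref{lem:tangent}(c) and (ii) give $g\le b+\epsilon\Gamma/8$. Hence $\Gamma\le\max(1,b)+\epsilon\Gamma/8$, so $\Gamma\le2\max(1,b)$. This proves the first inequality in \eqref{eq:gap}, and the second follows because $g\ge0$. Therefore $\K_{\Pi M}(y)=e^{-b}\K^*\le(1+\epsilon/2)\K^*$. By continuity this bound holds for all $y$.

For the lower bound, choose $z\notin M$ with $\K_M(z)\ge e^{-\epsilon/8}\K^*$ and consider the profile $t_i=\|z-m_i\|^2$. Its center minimizes $z'\mapsto\sum_ip_is_i\|z'-m_i\|^2$, so $g\le b\le\epsilon/8$ and $\Gamma=1$. Lemma~\ref{lem:tangent}(b) and (ii) now give $\K_{\Pi M}(\Pi x)\ge e^{-\epsilon/4}\K^*$.
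\end{proof}

\subsection{Learning a Covariance from Few Samples}\label{sec:learn}

We now state the lemmas behind Theorem~\ref{thm:uniform}. For a profile $t$, let $i_0$ be the first index that minimizes $t_i$, and define
\[
a_i=\sqrt{s_i}\,(m_i-m_{i_0}),\qquad
B_{ij}=a_ia_i^T-\frac{\sqrt{s_is_j}}{\bar s}\,a_ia_j^T,\qquad
\psi_{ij}=\|a_i\|^2+\frac{\sqrt{s_is_j}}{\bar s}\|a_i\|\|a_j\| .
\]
Measuring from $m_{i_0}$ keeps the following moments small even when the slopes $s_i$ vary widely.

\begin{lemma}\label{lem:moments}
Fix a profile, and draw $i$ and $j$ independently from $p$. Then
\[
\tr\Sigma\le8(L+\Gamma),\qquad \E\big[(1+s_i/\bar s)\|a_i\|^2\big]\le16(L+\Gamma),\qquad (\E\psi_{ij}^2)^{1/2}\le16(L+\Gamma).
\]
Also $\E B_{ij}=\Sigma$ and $\|B_{ij}\|_F\le\psi_{ij}$.
\end{lemma}

The next lemma makes precise the claim that the covariance of a good profile is spread out. Let $T=T(t)$ be obtained from $\Sigma$ by replacing each eigenvalue larger than $1$ with $1$.

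\begin{lemma}\label{lem:spread}
For every profile there is $h\in\R^n$ with $\sum_ip_ih_i=O(\Gamma+\log L)$ such that every orthogonal projection $P$ satisfies
\begin{equation}\label{eq:spread}
\sum_ip_i\exp\left(\frac{\|Pv_i\|^2-h_i}{2}\right)\le2^{\rank(P)/2}.
\end{equation}
Consequently, $\tr(\Sigma-T)=O(\Gamma+\log L)$.
\end{lemma}

For the last two lemmas, let $t$ be a \emph{random} profile that takes finitely many values. Assume that $\Gamma(t)\le G$ always, for a number $1\le G\le2\sqrt L$. Given $t$, draw independent triples $X_k=(i_k,N_k,R_k)$ for $k\ge1$ as follows. The index $i_k$ has law $p$. Given $i_k$, the count $N_k$ is Poisson with mean $s_{i_k}/\bar s$. Finally, $R_k=\lfloor\|v_{i_k}\|\rfloor$ if $k\le\sqrt L$, and $R_k=0$ otherwise. The \emph{transcript} after $k$ samples is
\[
Y_k=(i_0,X_1,\dots,X_k).
\]
A single index can carry $\log n$ nats of information about $t$, but later samples carry much less.

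\begin{lemma}\label{lem:info}
For each $k\ge1$ there is a function $\hat x_k$ of $Y_k$ with $\E[\bar s\|\hat x_k-x\|^2]=O(L/k)$. Moreover,
\[
\MI(t;X_{k+1}\mid Y_k)=O(G+L/k)\qquad\text{and}\qquad \MI(t;Y_k)=O(\lambda+L\log k+kG).
\]
\end{lemma}

We have $\|T\|_F^2\le\tr\Sigma=O(L)$, while an average of $k$ matrices $B_{ij}$ can have squared error $L^2/k$. So this average says little until $k$ is about $L$. The posterior mean becomes accurate much sooner.

\begin{lemma}\label{lem:learn}
Let $T_k=\E[T\mid Y_k]$. For $1\le k\le\sqrt L$ we have $\E\|T-T_k\|_F^2=O(Lk^{-1/6})$.
\end{lemma}

To prove Theorem~\ref{thm:uniform}, we let $t$ be a profile that violates (ii), and approximate $\Sigma$ by $T_1,T_2,T_4,\dots$ in turn. Along this sequence the error falls geometrically, while the information revealed about $\Pi$ grows only linearly.

\section{Recovering a High-Dimensional Mode}\label{sec:recovery}

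We use the recovery step of \citet{Lee21} and \citet{Luo23}. For $y\in\R^w$, let
\[
\lift(y)=\frac{\sum_i\kappa'(\|y-\Pi m_i\|^2)\,m_i}{\sum_i\kappa'(\|y-\Pi m_i\|^2)} .
\]
Here $\kappa'(0)$ is the limit from the right. If that limit is $-\infty$ and $y\in\Pi M$, we let $\lift(y)$ be the average of the points $m_i$ with $\Pi m_i=y$. With this convention $\lift$ is continuous on $\R^w$.

\begin{algorithm}[ht]
\caption{Mode Recovery for Log-Convex Kernels}\label{alg:lift}
\begin{algorithmic}[1]
\REQUIRE Points $M$, their sketch $\Pi M$, and a point $\tilde x\in\R^w$.
\STATE Compute $\|\tilde x-\Pi m_i\|^2$ for $i=1,\dots,n$.
\STATE Return $x'=\lift(\tilde x)$.
\end{algorithmic}
\end{algorithm}

The step loses little density at any point, whether or not that point is close to a mode.

\begin{theorem}\label{thm:lift}
Under the assumptions of Corollary~\ref{cor:value}, every $y\in\R^w$ satisfies
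\[
\K_M(\lift(y))\ge\K_{\Pi M}(y)-\frac\epsilon2\K^*.
\]
\end{theorem}

\begin{proof}
By continuity we may assume $y\notin\Pi M$. Consider the profile $t_i=\|y-\Pi m_i\|^2$. Since $\kappa'=-f'\kappa$, its center is $\lift(y)$. By Lemma~\ref{lem:tangent}(a) and \eqref{eq:gap},
\[
\frac{\K_M(\lift(y))}{\K^*}\ge e^{-g}\ge e^{-b}\left(1-\frac\epsilon4\max(1,b)\right)\ge e^{-b}-\frac\epsilon2 .
\]
The last step uses $e^{-b}\max(1,b)\le2$ for $b\ge-1/4$. Finally, $e^{-b}=\K_{\Pi M}(y)/\K^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $L=O(\log(2/\rho))$ and $\lambda=O(\log(n/\delta))$. For large enough $C$, it follows that $w\ge C_0L\lambda$ and $C_1\eta\le\epsilon/8$. On the event of Theorem~\ref{thm:uniform}, Corollary~\ref{cor:value} gives the first claim. Together with Theorem~\ref{thm:lift}, it also gives
\[
\K_M(x')\ge\big((1-\beta)(1-\epsilon/2)-\epsilon/2\big)\K^*\ge(1-\epsilon-\beta)\K^*.
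\]
The algorithm uses $n$ evaluations of $\kappa'$ and $O(nw+nd)$ arithmetic operations.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The hard instance consists of many distant copies of a $k$-dimensional cube, each in a random subspace. One copy is smaller than the others by a factor $1-\Theta(\epsilon/k)$. This raises its peak by a factor $1+\Omega(\epsilon)$, yet a short sketch cannot find it. To show the latter we use rotation invariance of Gaussians and a second moment bound, a standard route to sketching lower bounds; see for example \citet{ANPW13}.

Constants in this section may depend on $\kappa$. For $a>0$, let
\[
F_k(a)=\log\max_{z\in\R^k}\sum_{\xi\in\{0,1\}^k}\kappa(a^2\|z-\xi\|^2).
\]
This function is non-negative and non-increasing. The next lemma, proved in Appendix~\ref{app}, finds a side length at which it falls quickly.

\begin{lemma}\label{lem:cube}
Let $\kappa$ be log-convex. Suppose that $k=1$, or that $\kappa$ is a Gaussian, logistic, sigmoid or generalized Gaussian kernel and $k$ is sufficiently large. There is $\Delta\ge1$, depending only on $\kappa$, such that for every $\tau\in(0,1]$ some $a>0$ satisfies $F_k(a)-F_k(ae^\tau)\ge k\tau/(6\Delta)$.
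\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=\lfloor\frac12\log_2n\rfloor$ for the four named families, and $k=1$ otherwise. We show that $w=\Omega(k\log(n/\delta)/\epsilon^2)$. We may assume $w\le d$. Let $\tau=30\Delta\epsilon/k$, which is at most $1/20$ if $c$ is small. Take $a$ from Lemma~\ref{lem:cube} and let $\mu=\exp F_k(ae^\tau)$. Then $\mu\ge1$ and $\exp F_k(a)\ge e^{5\epsilon}\mu$.

\emph{The instances.} Let $N=\lfloor n/2^k\rfloor\ge\lfloor\sqrt n\rfloor$ and $r=ae^{3\tau}\sqrt k$. Choose $S>4r$ so large that $n\kappa((S/4-r)^2)\le\epsilon$. Let $o_1,o_2,\dots$ be fixed points spaced $S$ apart on a line. Let $A_1,\dots,A_N$ be $d\times k$ matrices with independent $\mathcal N(0,1/d)$ entries, independent of $\Pi$. For $J\in\{0,1,\dots,N\}$, instance $J$ contains the groups
\[
\big\{o_j+\sigma_jA_j\xi:\ \xi\in\{0,1\}^k\big\},\qquad j=1,\dots,N,
\]
where $\sigma_j=ae^{-\tau}$ if $j=J$ and $\sigma_j=ae^{2\tau}$ otherwise. We fill up to $n$ points with singleton groups at $o_{N+1},o_{N+2},\dots$.

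The singular values of $A_j$ lie within $(\sqrt k+u)/\sqrt d$ of $1$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{DS01}. By our assumption on $d$, with probability at least $1-\delta$ all singular values of all $A_j$ lie in $[e^{-\tau},e^\tau]$. Suppose that this happens. Then group $j$ lies within distance $r$ of $o_j$. A group $j\ne J$ contributes at most $\mu$ to $n\K_M(z)$ at any $z$, as we see by projecting $z$ onto its affine span. If $J\ne0$, group $J$ contributes at least $e^{5\epsilon}\mu$ at some point. All groups with $\|z-o_j\|>S/4$ together contribute at most $\epsilon$. Hence:
\begin{itemize}
\item If $J=0$, then $n\K^*\le(1+\epsilon)\mu$.
\item If $J\ne0$, then $(1-\epsilon)n\K^*\ge e^{3\epsilon}\mu$, and every $\epsilon$-approximate mode is within $S/4$ of $o_J$.
\end{itemize}
So a correct answer to task (a) exceeds $e^{2\epsilon}\mu/n$ exactly when $J\ne0$. For task (b), replace each $m_i$ in $\sum_i\theta_im_i$ by the offset $o_j$ of its group. This moves the sum by at most $r<S/4$, so for $J\neq0$ the nearest offset to the result is $o_J$. Thus (a) gives a test for $J\ne0$, and (b) gives an estimate $\hat J$ of $J\ne0$. Each uses only the sketch, and errs with probability at most $2\delta$.

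\emph{The information in the sketch.} Choose a $w\times d$ matrix $U$, as a function of $\Pi$, with orthonormal rows and $\Pi=\Pi U^TU$. The sketch is a fixed function of $\Pi$ and the blocks $\sqrt d\,\sigma_jUA_j$. These blocks are independent of $\Pi$ and of one another, and block $j$ consists of $wk$ independent $\mathcal N(0,\sigma_j^2)$ variables. Let $P_J$ be the joint law of $\Pi$, the blocks and the procedure's coins in instance $J$.

For $0<\varrho<2$, the likelihood ratio of $\mathcal N(0,\varrho)$ to $\mathcal N(0,1)$ has second moment $(1-(1-\varrho)^2)^{-1/2}$ under the latter. Our variance ratios are $e^{\pm6\tau}$. So the likelihood ratio between the two possible laws of a block, in either order, has second moment at most $Q=e^{O(wk\tau^2)}$.

In case (a), let $\mathcal A$ be the event that the test reports $J\ne0$. Under $P_0$ the ratios $dP_j/dP_0$ are independent with mean $1$, so their average has variance at most $Q/N$. By Cauchy--Schwarz,
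\[
\frac12\le\frac1N\sum_{j=1}^NP_j(\mathcal A)-P_0(\mathcal A)\le\sqrt{2\delta\,Q/N}.
\]
In case (b), some $j\in\{2,\dots,N\}$ has $P_1(\hat J=j)\le2\delta/(N-1)$. The laws $P_1$ and $P_j$ differ in two blocks, so
\[
\frac34\le P_j(\hat J=j)\le\sqrt{2\delta\,Q^2/(N-1)}.
\]
In both cases $\log Q=\Omega(\log(n/\delta))$. Since $k\tau^2=O(\epsilon^2/k)$, we obtain $w=\Omega(k\log(n/\delta)/\epsilon^2)$.
\end{proof}

\appendix
\section{Additional Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:value}}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
For $t'\in[0,\infty)^n$, let $Z'=\frac1n\sum_i\kappa(t_i')$ and $p_i'=\kappa(t_i')/(nZ')$. Concavity gives $f(t_i')-f(t_i)\le s_i(t_i'-t_i)$, so
\[
\KL(p\|p')+\log\frac{\K^*}{Z'}=b+\sum_ip_i\big(f(t_i')-f(t_i)\big)\le g-\tr\Sigma+\sum_ip_is_it_i' .
\]
For (a), take $t_i'=\|z-m_i\|^2$. Since $x$ is the mean of the $m_i$ under the weights $p_is_i$, the last sum equals $\tr\Sigma+\bar s\|z-x\|^2$. For (b), take $t_i'=\|\Pi x-\Pi m_i\|^2$. The last sum is then $\tr\Sigma+\ip W\Sigma$. For (c), note that $\Pi x$ is the weighted mean of the $\Pi m_i$. Hence $\sum_ip_is_it_i\ge\sum_ip_is_i\|\Pi x-\Pi m_i\|^2=\tr\Sigma+\ip W\Sigma$.
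\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By definition, $f(t_i)=\log\frac1{np_i}+(L-4)+b$. For $u\ge0$, the indices with $\log\frac1{np_i}>u$ have total probability at most $e^{-u}$. So the positive part of $\log\frac1{np_i}$ has second moment at most $2$. As $f\ge0$, this gives
\begin{equation}\label{eq:fmoment}
\E f(t_i)\le\big(\E f(t_i)^2\big)^{1/2}\le L+\Gamma .
\end{equation}
Since $t$ is a profile and $t_{i_0}\le t_i$, we have $\|a_i\|^2\le8s_it_i\le8f(t_i)$. Therefore
\[
\tr\Sigma\le\E\|a_i\|^2\le(\E\|a_i\|^4)^{1/2}\le8(L+\Gamma),
\]
where the first step uses that $x$ is the weighted mean. Because $f'$ is non-increasing and $f$ is increasing, Chebyshev's association inequality gives $\E[s_if(t_i)]\le\bar s\,\E f(t_i)$. Hence $\E[(s_i/\bar s)\|a_i\|^2]\le8(L+\Gamma)$. By independence, this expectation is also the root mean square of the second term of $\psi_{ij}$. The three moment bounds follow.

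Finally, $\E[\sqrt{s_i}\,a_i]=\bar s(x-m_{i_0})$, so
\[
\E B_{ij}=\sum_ip_is_i(m_i-m_{i_0})(m_i-m_{i_0})^T-\bar s(x-m_{i_0})(x-m_{i_0})^T=\Sigma .
\]
The bound $\|B_{ij}\|_F\le\psi_{ij}$ is the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $c_i=f(t_i)-s_it_i\in[0,f(t_i)]$ be the intercept of the tangent to $f$ at $t_i$. Let $\ell_i=\lfloor c_i\rfloor$ and
\[
q_i=\frac{\exp(-c_i-\|v_i\|^2)}{n\K^*}.
\]
Substituting the definitions gives $\sum_ip_i\log(p_i/q_i)=g$.

Fix a value $\ell$ taken by some $\ell_i$, and let $\sigma$ be the smallest slope $s_i$ with $\ell_i=\ell$. The tangent of slope $\sigma$ shows that $f(u)\le\ell+1+\sigma u$ for all $u\ge0$. Thus, for every $z\in\R^d$,
\[
\sum_{i:\,\ell_i=\ell}\exp\big(-c_i-1-\sigma\|z-m_i\|^2\big)\le n\K_M(z)\le n\K^*.
\]
We average this over $z\sim\mathcal N(x,P/(2\sigma))$. A Gaussian integral gives
\begin{align*}
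\E\,e^{-\sigma\|z-m_i\|^2}
&=2^{-\rank(P)/2}\exp\Big(-\sigma\big(\|m_i-x\|^2-\tfrac12\|P(m_i-x)\|^2\big)\Big)\\
&\ge2^{-\rank(P)/2}\exp\big(-\|v_i\|^2+\tfrac12\|Pv_i\|^2\big).
\end{align*}
The inequality holds because $\sigma\le s_i$ and the expression multiplying $-\sigma$ is non-negative. It follows that
\[
\sum_{i:\,\ell_i=\ell}q_i\,e^{\|Pv_i\|^2/2}\le e\cdot2^{\rank(P)/2}.
\]
Divide by $e(\ell+2)^2$ and sum over $\ell$, using $\sum_{\ell\ge0}(\ell+2)^{-2}<1$. The result is \eqref{eq:spread} with
\[
h_i=2+2\log(p_i/q_i)+4\log(\ell_i+2).
\]
By Jensen's inequality and \eqref{eq:fmoment}, $\sum_ip_ih_i\le2+2g+4\log(L+\Gamma+2)=O(\Gamma+\log L)$.

Now let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue larger than $1$. Jensen's inequality and \eqref{eq:spread} give $\tr(P\Sigma)\le\rank P+\sum_ip_ih_i$. The last claim follows since $\tr(\Sigma-T)=\tr(P\Sigma)-\rank P$.
\end{proof}

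\begin{proof}[Proof of Lemma~\ref{lem:info}]
Following Maurey's empirical method \citep{Pis81}, let
\[
\hat x_k=m_{i_0}+\frac1k\sum_{j=1}^kN_j(m_{i_j}-m_{i_0}).
\]
Given $t$, this estimator has mean $x$ and independent summands. A Poisson variable with mean $\mu$ has second moment $\mu+\mu^2$. So Lemma~\ref{lem:moments} gives
\[
\E\big[\bar s\|\hat x_k-x\|^2\,\big|\,t\big]\le\frac1k\sum_ip_i(1+s_i/\bar s)\|a_i\|^2=O(L/k).
\]
Given $(t,Y_k)$, the index $i_{k+1}$ has law $p$. By Fact~\ref{fact:info}(b) and Lemma~\ref{lem:tangent}(a),
\[
\MI(t;i_{k+1}\mid Y_k)\le\E\,\KL(p\|\pi_{\hat x_k})\le G+O(L/k).
\]
The other two entries of $X_{k+1}$ add at most their entropies. For every $j$ we have $\E N_j=1$ and $\E R_j\le(\E\tr\Sigma)^{1/2}=O(\sqrt L)$. By Fact~\ref{fact:info}(d), $\Ent(N_j)=O(1)$ and $\Ent(R_j)=O(\log L)$. Also $R_{k+1}=0$ unless $k\le\sqrt L$, in which case $\log L\le L/k$. This proves the bound on $\MI(t;X_{k+1}\mid Y_k)$.

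The final bound follows from the chain rule, starting from $\MI(t;Y_1)\le\Ent(Y_1)\le2\log n+O(\log L)=O(\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Let $e_j=\E\|T-T_j\|_F^2$. Since $(T_j)$ is a martingale, $e_j-e_{j+1}=\E\|T_{j+1}-T_j\|_F^2\ge0$. Also $e_1\le\E\|T\|_F^2\le\E\tr\Sigma=O(L)$, so we may assume $k\ge2$. We begin with the pigeonhole step used in the pinning lemmas of \citet{Mon08} and \citet{RT12}. There is a $j$ with $\lfloor k/2\rfloor\le j<k$ and
\begin{equation}\label{eq:pin}
e_j-e_{j+1}=O(L/k).
\end{equation}
It suffices to show that $e_j=O(Lk^{-1/6})$. We will use that $j\ge k/3$ and $G+\log L=O(\sqrt L)=O(L/k)$.

Write $i=i_{j+1}$, $v=v_i(t)$ and $A=T-T_j$. Both $T$ and $T_j$ lie between $0$ and $\Id$ in the semidefinite order, so $\|A\|\le1$. The matrix $A$ is determined by $(t,Y_j)$, and given this pair $vv^T$ has mean $\Sigma$. By Lemma~\ref{lem:spread},
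\begin{equation}\label{eq:ej}
e_j=\E\ip AT\le\E\ip A\Sigma+\E\tr(\Sigma-T)\le\E[v^TAv]+O(L/k).
\end{equation}

\emph{Step 1: the transcript nearly determines $v$.} Let $\hat v$ be the vector of length $R_{j+1}$ in the direction of $m_i-\hat x_j$, or in a fixed direction if $m_i=\hat x_j$. It is a function of $Y_{j+1}$. Since $j+1\le\sqrt L$, we have $R_{j+1}=\lfloor\|v\|\rfloor$. The vector $v'=\sqrt{s_i}(m_i-\hat x_j)$ satisfies $\|v'-\hat v\|=|\|v'\|-R_{j+1}|\le\|v-v'\|+1$. Hence
\[
\|v-\hat v\|\le1+2\|v-v'\|=1+2\sqrt{s_i}\,\|\hat x_j-x\| .
\]
Given $(t,Y_j)$, the mean of $s_i$ is $\bar s$. So Lemma~\ref{lem:info} gives $\E\|v-\hat v\|^2=O(L/k)$.

\emph{Step 2: replacing $A$ by an average.} Let $r=\lceil\sqrt k\rceil$. Draw profiles $t^{(1)},\dots,t^{(r)}$ so that $t,t^{(1)},\dots,t^{(r)}$ are independent and identically distributed given $Y_{j+1}$. Put
\[
A^{(l)}=T(t^{(l)})-T_j,\qquad v^{(l)}=v_i(t^{(l)}),\qquad \bar A=\frac1r\sum_{l=1}^rA^{(l)} .
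\]
Each pair $(t^{(l)},Y_{j+1})$ has the same law as $(t,Y_{j+1})$. By Step 1, $\E\|v-v^{(l)}\|^2=O(L/k)$. Also $\E\|v^{(l)}\|^2=\E\|v\|^2=O(L)$ and $\|A^{(l)}\|\le1$. Therefore, by Cauchy--Schwarz,
\begin{align*}
\E[v^TAv]=\E\big[(v^{(l)})^TA^{(l)}v^{(l)}\big]
&\le\E[v^TA^{(l)}v]+\E\big[\|v-v^{(l)}\|(\|v\|+\|v^{(l)}\|)\big]\\
&\le\E[v^TA^{(l)}v]+O(L/\sqrt k).
\end{align*}
Let $P$ project onto the eigenvectors of $\bar A$ with eigenvalue larger than $k^{-1/6}$. Then $\bar A\preceq k^{-1/6}\Id+P$. Averaging over $l$ and using \eqref{eq:ej}, we obtain
\begin{equation}\label{eq:ejP}
e_j\le\E\|Pv\|^2+O(Lk^{-1/6}).
\end{equation}
Given $Y_{j+1}$, the matrices $A^{(l)}$ are independent with mean $T_{j+1}-T_j$. So by \eqref{eq:pin},
\begin{equation}\label{eq:rank}
\E\rank P\le k^{1/3}\,\E\|\bar A\|_F^2=k^{1/3}\left(e_j-e_{j+1}+\frac{e_{j+1}}r\right)=O(Lk^{-1/6}).
\end{equation}

\emph{Step 3: the projection $P$ captures little of $v$.} Condition on $(Y_j,t,t^{(1)},\dots,t^{(r)})$, and let $p'$ be the conditional law of $i$. This conditioning fixes $P$. It also fixes $p$, all the residuals of $t$, and the vector $h$ that Lemma~\ref{lem:spread} assigns to $t$. Fact~\ref{fact:info}(a) and \eqref{eq:spread} give
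\[
\E_{i\sim p'}\big[\|Pv_i\|^2-h_i\big]\le\rank P+2\KL(p'\|p).
\]
Now take expectations. Given only $t$, the index $i$ has law $p$, so $\E h_i=O(G+\log L)=O(L/k)$. By Fact~\ref{fact:info}(b), the chain rule, Fact~\ref{fact:info}(c) and Lemma~\ref{lem:info},
\begin{align*}
\E\,\KL(p'\|p)=\MI(t^{(1)},\dots,t^{(r)};i\mid t,Y_j)
&\le\MI(t,t^{(1)},\dots,t^{(r)};X_{j+1}\mid Y_j)\\
&\le(r+1)\,\MI(t;X_{j+1}\mid Y_j)=O(L/\sqrt k).
\end{align*}
With \eqref{eq:rank}, this shows that $\E\|Pv\|^2=O(Lk^{-1/6})$. The lemma follows from \eqref{eq:ejP}.
\end{proof}

We need one more lemma. It adapts the bound of \citet{RZ16} and \citet{XR17} to subspaces of matrices.

\begin{lemma}\label{lem:adaptive}
Let $\mathcal B$ be an event of probability $\delta'>0$ determined by a sub-Gaussian sketch. Draw $\Pi$ conditioned on $\mathcal B$, jointly with a discrete random variable $Y$ and a random matrix $A$. Suppose that $A$ always lies in a subspace $\mathcal V(Y)\subseteq\R^{d\times d}$ that is determined by $Y$ and has dimension at most $D$, where $D\ge1$. If $u\ge D+\MI(\Pi;Y)+\log(1/\delta')$, then
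\[
\Big(\E\sqrt{|\ip WA|}\Big)^2=O\big(\phi(u)\,\E\|A\|_F\big).
\]
\end{lemma}

\begin{proof}
For a subspace $\mathcal V$, let $\|W\|_{\mathcal V}$ be the maximum of $\ip WB$ over $B\in\mathcal V$ with $\|B\|_F\le1$. If $\dim\mathcal V\le D$, its unit sphere has a $\frac12$-net of size at most $5^D\le e^{2D}$. For a fixed $\mathcal V$ and an unconditioned sketch, Fact~\ref{fact:hw} and a union bound give
\[
\Pr\big[\|W\|_{\mathcal V}>2C_{\rm H}\,\phi(2D+u')\big]\le e^{-u'}\qquad\text{for all }u'\ge0 .
\]
Let $U=U(\Pi,Y)$ be the least $u'\ge0$ with $\|W\|_{\mathcal V(Y)}\le2C_{\rm H}\phi(2D+u')$. Let $Q$ be the product of the unconditioned law of $\Pi$ and the law of $Y$. The tail bound shows that $\E_Qe^{U/2}\le2$. The actual law of $(\Pi,Y)$ has relative entropy $\MI(\Pi;Y)+\log(1/\delta')$ with respect to $Q$. Fact~\ref{fact:info}(a) thus gives $2D+\E U\le2u+2\log2\le4u$. By concavity of $\phi$, we get $\E\|W\|_{\mathcal V(Y)}\le8C_{\rm H}\phi(u)$. Finally, $|\ip WA|\le\|W\|_{\mathcal V(Y)}\|A\|_F$, and we apply Cauchy--Schwarz.
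\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The implied constants below do not depend on $C_0$ or $C_1$. We use $w\ge L\lambda$ throughout. Let $\gamma=C_{\rm H}\phi(4\lambda)=O(\eta/\sqrt L)$. Let $\mathcal E$ be the event that $|z^TWz'|\le\gamma\|z\|\|z'\|$ whenever $z$ and $z'$ are differences of two points of $M$. By Fact~\ref{fact:hw}, $\mathcal E$ fails with probability at most $n^4e^{-4\lambda}\le\delta/2$. If $C_0$ is large then $\gamma\le1/2$, so $\mathcal E$ implies (i).

On $\mathcal E$, every profile satisfies
\begin{equation}\label{eq:pairs}
|\ip W{B_{ij}}|\le\gamma\,\psi_{ij}\qquad\text{for all }i,j .
\end{equation}
By Lemma~\ref{lem:moments}, it follows that $|\ip W\Sigma|\le16\gamma(L+\Gamma)$. When $\Gamma\ge\sqrt L$, this is $O(\eta\Gamma)$. So if $C_1$ is large and $\mathcal E$ holds, only profiles with $\Gamma<\sqrt L$ can violate (ii).

\emph{Selecting a violating profile.} Suppose, for a contradiction, that with probability more than $\delta/2$ the event $\mathcal E$ holds and (ii) fails. Both sides of (ii) are continuous in $t$, so a violation can always be found in a fixed countable dense set of profiles. Hence there is a finite list of profiles such that, with probability more than $\delta/2$, $\mathcal E$ holds and a profile on the list violates (ii). Let $t=t(\Pi)$ be the first such profile.

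The integer $\lceil\Gamma(t)\rceil$ lies in $[1,2\sqrt L]$. So there are an integer $G$ in this range and an event $\mathcal B\subseteq\mathcal E$, of probability $\delta'\ge\delta/(4\sqrt L)$, on which
\begin{equation}\label{eq:bad}
\Gamma(t)\le G\qquad\text{and}\qquad|\ip W{\Sigma(t)}|>C_1\eta G/2 .
\end{equation}
From now on we condition on $\mathcal B$, and draw the transcripts $Y_k$ from $t$ as in Section~\ref{sec:learn}. They depend on $\Pi$ only through $t$, so $\MI(\Pi;Y_k)=\MI(t;Y_k)$. Since $\log(1/\delta')=O(\lambda)$, Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:budget}
\MI(\Pi;Y_k)+\log(1/\delta')=O(\lambda+L\log k+kG).
\end{equation}

Let $J=\lfloor\log_2\sqrt L\rfloor$ and $\nu=\lceil L\log L\rceil$, and define
\[
\hat\Sigma=\frac1\nu\sum_{k=1}^\nu B_{i_{2k-1}i_{2k}},\qquad A_0=T_1,\qquad A_l=T_{2^l}-T_{2^{l-1}}\quad(1\le l\le J).
\]
Then
\begin{equation}\label{eq:chain}
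\Sigma=\sum_{l=0}^JA_l+(\hat\Sigma-T_{2^J})+(\Sigma-\hat\Sigma).
\end{equation}
We bound $\E\sqrt{|\ip W{\cdot\,}|}$ for each term.

\emph{The terms $A_l$.} The matrix $A_l$ is a function of $Y_{2^l}$. We have $\E\|A_0\|_F^2=O(L)$. For $l\ge1$, Lemma~\ref{lem:learn} gives $\E\|A_l\|_F^2\le\E\|T-T_{2^{l-1}}\|_F^2=O(L2^{-l/6})$. Since $2^lG\le2L\le2\lambda$, \eqref{eq:budget} lets us apply Lemma~\ref{lem:adaptive} with $D=1$ and $u=O((l+1)\lambda)$. For this value $\phi(u)=O((l+1)\sqrt{\lambda/w})$. Hence
\[
\sum_{l=0}^J\E\sqrt{|\ip W{A_l}|}=O\Big(\sqrt\eta\,\sum_{l\ge0}\sqrt{l+1}\;2^{-l/24}\Big)=O(\sqrt\eta).
\]

\emph{The term $A=\hat\Sigma-T_{2^J}$.} Each $B_{ij}$ is a linear combination of $(m_i-m_{i_0})(m_i-m_{i_0})^T$ and $(m_i-m_{i_0})(m_j-m_{i_0})^T$. Also $2^J\le2\nu$. So $A$ lies in a subspace of dimension at most $2\nu+1$ that is determined by $Y_{2\nu}$. By \eqref{eq:budget}, Lemma~\ref{lem:adaptive} applies with $u=O(G\lambda\log L)$. As $G\log L=O(L)$, we have $u=O(w)$, and so $\phi(u)=O(\sqrt{G\lambda\log(L)/w})$.

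Given $t$, the matrix $\hat\Sigma$ is an average of $\nu$ independent matrices with mean $\Sigma$. We write $A=(\hat\Sigma-\Sigma)+(\Sigma-T)+(T-T_{2^J})$ and apply Lemmas~\ref{lem:moments}, \ref{lem:spread} and~\ref{lem:learn} to the three parts. This gives
\[
\E\|A\|_F^2=O\left(\frac{L^2}\nu+(G+\log L)^2+L^{11/12}\right)=O\left(\frac{GL}{\log L}\right),
\]
where we used $G^2\le2G\sqrt L$. Therefore $\E\sqrt{|\ip WA|}=O(\sqrt{\eta G})$.

\emph{The term $\Sigma-\hat\Sigma$.} Given $\Pi$, the number $\ip W{\hat\Sigma}$ is an average of $\nu$ independent variables with mean $\ip W\Sigma$. By \eqref{eq:pairs} and Lemma~\ref{lem:moments}, its variance is $O(\gamma^2L^2/\nu)=O(\eta^2)$. So $\E\sqrt{|\ip W{\Sigma-\hat\Sigma}|}=O(\sqrt\eta)$.

The square root is subadditive, so \eqref{eq:chain} now yields $\E\sqrt{|\ip W\Sigma|}=O(\sqrt{\eta G})$. This contradicts \eqref{eq:bad} when $C_1$ is large enough. Hence $\mathcal E$ and (ii) hold together with probability at least $1-\delta$.
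\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
It suffices to find $0<a_0<a_1$ with $\log(a_1/a_0)\le\Delta$ and $F_k(a_0)-F_k(a_1)\ge k/3$. Indeed, the sequence $a_0,a_0e^\tau,a_0e^{2\tau},\dots$ then reaches or passes $a_1$ within $\lceil\Delta/\tau\rceil\le2\Delta/\tau$ steps. Since $F_k$ is non-increasing, it falls by at least $k\tau/(6\Delta)$ in one of these steps.

For $k=1$ we have $F_1(a)\to\log2$ as $a\to0$, and $F_1(a)\le\log(1+\kappa(a^2/4))\to0$ as $a\to\infty$. So suitable $a_0$ and $a_1$ exist, and they depend only on $\kappa$.

For each of the named kernels there is $\alpha>0$ with $f(u)=\Theta(u^\alpha)$ as $u\to\infty$. Hence there is $\Lambda>1$ such that $f(\Lambda u)\ge10f(u)$ for all large $u$. For large $k$, choose $u$ with $f(u)=k/10$, so that $f(\Lambda u)\ge k$. Set $a_0=\sqrt{u/k}$ and $a_1=10\sqrt\Lambda\,a_0$. Taking $z=0$ shows that
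\[
F_k(a_0)\ge k\log2-k/10\ge0.59k .
\]
Now consider the scale $a_1$ and any $z\in\R^k$. The vertices with $\|z-\xi\|^2>k/100$ contribute at most $2^ke^{-f(\Lambda u)}\le1$ in total. Any two of the remaining vertices differ in at most $k/25$ coordinates. Their number is therefore at most $\sum_{j\le k/25}\binom kj\le(25e)^{k/25}\le e^{0.17k}$. Thus $F_k(a_1)\le0.17k+\log2$, and $F_k(a_0)-F_k(a_1)\ge k/3$ for large $k$. We can take $\Delta=\log(10\sqrt\Lambda)$.
\end{proof}

\end{document}
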